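# Max Partial Update LMS: Stability for Gaussian Inputs and a Square-Root Speed-Up for Nearly Coherent Taps

Claude

*Autonomous unpublished manuscript*

***Abstract*—Partial updating is usually regarded as a trade of convergence speed for arithmetic. This paper asks whether updating fewer coefficients can instead make LMS faster. For every circular Gaussian input with nonsingular correlation matrix $R$, the mean update matrix of the Max Partial Update LMS algorithm is shown to be $KR$, with $K$ Hermitian and positive definite. For independent input vectors, this gives mean-square stability over a step-size range that does not depend on the eigenvalue spread $\kappa$. For stationary ergodic Gaussian inputs, it gives almost sure stability at small step sizes. When the filter length is fixed and one component of equal magnitude on all taps dominates Gaussian noise, the time constant is of order $\sqrt\kappa$, whereas that of full LMS is at least of order $\kappa$. For a Gaussian plane wave with independent snapshots, this holds without increasing the limiting steady-state mean-square error. For a constant-modulus component, it holds without the independence assumption, and no selection rule improves the order. A rule that compares adjacent taps is also given, with $K$ in closed form for equal-power Gaussian inputs.**

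***Index Terms*—Eigenvalue spread, exponential stability, max partial update, preconditioning, top-$k$ sparsification.**

## I. Introduction

The least mean-squares (LMS) algorithm is slow when the input correlation matrix $R$ has a large eigenvalue spread $\kappa=\lambda_{\max}(R)/\lambda_{\min}(R)$. Partial update algorithms adapt only $M$ of the $N$ coefficients per iteration, and they are expected to be slower still.

Godavarti and Hero [7] analyzed data independent schedules. The mean update matrix of their Stochastic Partial Update LMS algorithm (SPU-LMS) is $(M/N)R$, so the spread is unchanged. They also considered the Max Partial Update LMS algorithm (Max PU-LMS), which updates the $M$ taps with the largest input magnitudes. They exhibited a nonstationary signal on which it diverges and left its analysis open.

Max selection is studied in [1], [4], [5], and [13], by means of special input models or approximations. Douglas [5] found that its stability is sensitive to skew in the input distribution, so stationarity alone cannot be expected to suffice. Doğançay [3] examines the eigenvalues of its mean update matrix through examples and observes that partial updating sometimes improves performance. Khong and Naylor [9] speed up stereophonic echo cancellers by a tap selection that lowers interchannel coherence. These are the closest precedents. We know of no earlier stability proof covering all Gaussian correlation matrices, and no earlier proof that max selection changes the exponent of $\kappa$.

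Max PU-LMS is also single-sample stochastic gradient descent for least squares with top-$M$ sparsification. Such sparsification can diverge [2], and it is normally stabilized by error feedback [12]. None is used here. For the related sign compression, Gaussian data produce a diagonal preconditioner [14]. The preconditioner found below is not diagonal, and it can be unbounded on inputs of fixed power.

The question addressed here is whether discarding part of the update can make LMS faster by an unbounded factor, and by how much. The contributions are the following.

- For every nonsingular circular Gaussian input, Max PU-LMS is shown to be a preconditioned LMS in the mean. Stability follows, with and without the independence assumption.
- For equal-power Gaussian inputs, a rule comparing adjacent taps is solved in closed form. For first-order autoregressive inputs, its slowest mean mode has eigenvalue at least $\sqrt{\lambda_{\min}(R)}/8$ at unit power and every even filter length.
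- For two models with a dominant component and fixed $N$, the time constant of Max PU-LMS is shown to be of order $\sqrt\kappa$.
- In the constant-modulus model, this order is shown to be optimal among all selection rules.

The main tools, Gaussian integration by parts [11] and averaging [10], are classical.

Section II defines the algorithms and treats stability. Section III treats the adjacent-tap rule, and Section IV the dominant component models. Examples are given in Section V and conclusions in Section VI.

## II. Max-Type PU-LMS Algorithms

Let $X_k\in\mathbb C^N$ be the input, $N\ge2$, and let $d_k=W_{\rm opt}^HX_k+n_k$ be the desired response. At iteration $k$, a set $S_k$ of $M$ indices is selected. Let $G_k$ be $X_k$ with the entries outside $S_k$ set to zero. The update is $W_{k+1}=W_k+\mu e_k^*G_k$, where $e_k=d_k-W_k^HX_k$. The error $V_k=W_k-W_{\rm opt}$, with $V_0$ deterministic, obeys

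$$V_{k+1}=(I-\mu G_kX_k^H)V_k+\mu n_k^*G_k. \tag{1}$$

A *menu* is a nonempty family of $M$-element index sets. A *max-type rule* draws i.i.d. menus, independent of the signals, and selects the member $S$ of the current menu that maximizes $\sum_{i\in S}|x_{i,k}|^2$. Ties are broken in a fixed order. We assume that each index occurs in the menu with positive probability.

For Max PU-LMS, the menu contains all $M$-element sets. For SPU-LMS, it contains one random block. LMS is the case $M=N$.

We write $\mathcal{CN}(0,R)$ for the circular Gaussian law, $\mathbf 1$ for the vector of ones, and $\mathbf 1_S$ for the indicator vector of $S$. Norms are Euclidean or spectral, and $\succeq$ is the semidefinite order.

### A. Analysis: Gaussian Signals, Mean Update Matrix

*Theorem 1:* Let $X\sim\mathcal{CN}(0,R)$ with $R\succ0$. For a max-type rule, let $p_i$ be the probability that tap $i$ is selected. Then

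$$E[GX^H]=KR,\qquad K=K^H\succeq \operatorname{diag}(p_1,\dots,p_N)\succ0. \tag{2}$$

The eigenvalues of $KR$ are real and positive, and the smallest, $\nu$, satisfies

$$\lambda_{\min}(R)\min_ip_i\le\nu\le\sqrt{\lambda_{\min}(R)\operatorname{tr}R}. \tag{3}$$

*Proof:* Put $K=E[GX^H]R^{-1}$. For a given menu, let $F(x)=\max_S\sum_{i\in S}|x_i|^2$, and let $g(x)$ be $x$ restricted to the maximizing set. Define $\Psi(w)=E[F(X+w)]$, where the expectation includes the menu. Being a Gaussian convolution, $\Psi$ is smooth.

Ties have probability zero. By dominated convergence, the derivative of $\Psi$ at $w$ in the direction $u$ is therefore $2\operatorname{Re}\,u^HE[g(X+w)]$. Moving the shift into the Gaussian density gives

$$E[g(X+w)]=E\big[g(X)(1+X^HR^{-1}w+w^HR^{-1}X)\big]+o(\|w\|).$$

Since $g(e^{\mathbf j\phi}x)=e^{\mathbf j\phi}g(x)$, circularity gives $E[g(X)]=0$ and $E[g(X)X^T]=0$. The right side is thus $Kw+o(\|w\|)$.

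The real Hessian of $\Psi$ at zero is consequently the form $2\operatorname{Re}\,u^HKw$. Its symmetry in $u$ and $w$ forces $K=K^H$, and

$$\Psi(w)=\Psi(0)+w^HKw+o(\|w\|^2). \tag{4}$$

Now bound $F(X+w)$ from below by using the set selected for $X$. This gives $\Psi(w)\ge\Psi(0)+\sum_ip_i|w_i|^2$, so $K\succeq\operatorname{diag}(p_i)$. Every member $S$ of a menu is selected in a neighborhood of $x=\mathbf 1_S$, so $p_i>0$.

The matrix $KR$ is similar to $R^{1/2}KR^{1/2}$, which gives positivity and the lower bound in (3). For a unit eigenvector $u$ of $R$ with eigenvalue $\lambda_{\min}(R)$,

$$\nu\le u^HR^{1/2}KR^{1/2}u=u^HKRu=E[(u^HG)(X^Hu)].$$

The Cauchy–Schwarz inequality and $\|G\|\le\|X\|$ give the upper bound. ■

### B. Analysis: Independent Input Vectors

Define

$$Q=G^HK^{-1}G,\qquad \gamma=E[Q],\qquad \Gamma=\sup_{v\ne0}\frac{E[Q\,|X^Hv|^2]}{v^HRv}.$$

Let $\mathcal L_k=E[V_k^HK^{-1}V_k]$, and let $\xi_k=E[V_k^HRV_k]$ be the excess mean-square error.

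*Theorem 2:* Let the $X_k$ be i.i.d. $\mathcal{CN}(0,R)$ with $R\succ0$. Let the $n_k$ be i.i.d., independent of the input, with mean zero and variance $\sigma^2$. For every max-type rule,

$$\Gamma\le N(N+1)\operatorname{tr}R. \tag{5}$$

If $0<\mu<2/\Gamma$, then

$$\mathcal L_{k+1}\le\big(1-\mu\nu(2-\mu\Gamma)\big)\mathcal L_k+\mu^2\sigma^2\gamma, \tag{6}$$

and $\xi_k$ converges to a limit $\xi_\infty\le\mu\sigma^2\gamma/(2-\mu\Gamma)$.

*Proof:* Write $X=rR^{1/2}\theta$, where $\theta$ is uniform on the unit sphere, $r$ is independent of $\theta$, and $E[r^4]=N(N+1)$. The selection does not depend on $r$. By (2),

$$Q\le\sum_{i\in S}\frac{|x_i|^2}{p_i}\le r^2\sum_{i\in S}\frac{R_{ii}}{p_i}.$$

Also $|X^Hv|^2\le r^2v^HRv$. Multiplying and taking expectations proves (5).

Next, $V_k$ is independent of $(X_k,G_k,n_k)$, and $K^{-1}E[GX^H]=R$. Hence (1) gives

$$\begin{aligned}\mathcal L_{k+1}&=\mathcal L_k-2\mu\xi_k+\mu^2E[Q_k|X_k^HV_k|^2]+\mu^2\sigma^2\gamma\\&\le\mathcal L_k-\mu(2-\mu\Gamma)\xi_k+\mu^2\sigma^2\gamma.\end{aligned} \tag{7}$$

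Since $R\succeq\nu K^{-1}$, (6) follows.

The matrix $E[V_kV_k^H]$ obeys a time-invariant affine recursion. By (6) with $\sigma=0$, the powers of its linear part tend to zero geometrically on matrices $vv^H$, and hence on all Hermitian matrices. So $E[V_kV_k^H]$ converges. Passing to the limit in (7) bounds $\xi_\infty$. ■

### C. Analysis: Correlated Input Vectors

Let $\Phi_n=(I-\mu G_{n-1}X_{n-1}^H)\cdots(I-\mu G_0X_0^H)$. Suppose that the factors are stationary and ergodic and that $\log^+$ of their norm is integrable. The Furstenberg–Kesten theorem [6] then gives, almost surely,

$$\chi:=\lim_{n\to\infty}\frac1n\log\|\Phi_n\|=\inf_n\frac1nE\log\|\Phi_n\|. \tag{8}$$

The noise-free recursion is almost surely exponentially stable if $\chi<0$.

*Theorem 3:* Let $\{X_k\}$ be stationary and ergodic with marginal law $\mathcal{CN}(0,R)$, $R\succ0$. For every max-type rule, $\limsup_{\mu\to0}\chi/\mu\le-\nu<0$.

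*Proof:* See Appendix I.

## III. Neighbor PU-LMS Algorithm

Let $N$ be even. At each iteration, choose with equal probability the pairing $\{1,2\},\{3,4\},\dots$ or the pairing $\{2,3\},\dots,\{N,1\}$. In every pair, update the tap with the larger input magnitude. This is a max-type rule with $M=N/2$, which we call Neighbor PU-LMS. It requires no sorting.

In this section, $X\sim\mathcal{CN}(0,R)$ with $R\succ0$ and $R_{ii}=1$. Equal powers are automatic for a delay line with stationary input. Put $\tau_{ij}=\sqrt{1-|R_{ij}|^2}$. Let $J_{ij}\succeq0$ be the $N\times N$ matrix whose only nonzero entries form the block

$$\frac1{\tau_{ij}}\begin{bmatrix}1&-R_{ij}\\-R_{ji}&1\end{bmatrix}$$

on the indices $i,j$.

*Theorem 4:* For Neighbor PU-LMS, with indices taken modulo $N$,

$$K=\frac12I+\frac18\sum_{i=1}^NJ_{i,i+1}. \tag{9}$$

For any $N$, the matrices $K^{(M)}$ of Max PU-LMS satisfy

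$$\sum_{M=1}^{N-1}K^{(M)}=\frac{N-1}2I+\frac14\sum_{i<j}J_{ij}. \tag{10}$$

*Proof:* First take $N=2$ and $M=1$. After a phase rotation of $x_2$, we have $R_{12}=\rho\ge0$. The coordinates $s=(x_1+x_2)/\sqrt2$ and $t=(x_1-x_2)/\sqrt2$ are independent, with variances $1\pm\rho$. In these coordinates,

$$G=\tfrac12[\,s+\eta t,\ \ t+\eta s\,]^T,\qquad \eta=\operatorname{sign}\operatorname{Re}(s^*t).$$

Symmetry gives $E[\eta|s|^2]=E[\eta|t|^2]=0$ and

$$E[\eta s^*t]=E|s|\;E|\operatorname{Re}t|=\frac{\sqrt{\pi(1+\rho)}}2\sqrt{\frac{1-\rho}\pi}=\frac{\tau_{12}}2.$$

Therefore

$$KR=\tfrac12R+\tfrac14\tau_{12}I, \tag{11}$$

that is, $K=\frac12I+\frac14J_{12}$.

By (4), $K$ depends linearly on $F$. For a fixed pairing, $F$ is the sum of $\max(|x_i|^2,|x_j|^2)$ over its pairs. Averaging the two pairings gives (9).

If $F_M$ is the sum of the $M$ largest $|x_i|^2$, then

$$\sum_{M=1}^{N-1}F_M=\sum_{i<j}\max(|x_i|^2,|x_j|^2),$$

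because both sides count the $r$th largest value $N-r$ times. This gives (10). ■

*Corollary 1:* Each ordered eigenvalue of $KR$ for Neighbor PU-LMS is at least the corresponding eigenvalue for SPU-LMS with $M=N/2$. Also $\gamma\le2N$ and $\Gamma\le4N$. If $R_{ij}=\rho^{|i-j|}$ with $0\le\rho<1$, then for every even $N$,

$$\nu\ge\tfrac18\sqrt{1-\rho^2}\ge\tfrac18\sqrt{\lambda_{\min}(R)}.$$

*Proof:* By (9), $K\succeq I/2$. This proves the first claim and gives $Q\le2\|X\|^2$. The bounds on $\gamma$ and $\Gamma$ follow from $E\|X\|^2=N$ and

$$E[\|X\|^2|X^Hv|^2]=Nv^HRv+v^HR^2v\le2Nv^HRv.$$

For the last claim, let $\tau=\sqrt{1-\rho^2}$. Both $\tau\sum_{i<N}J_{i,i+1}$ and $\tau^2R^{-1}$ are tridiagonal, with off-diagonal entries $-\rho$ and first and last diagonal entries $1$. Their other diagonal entries are $2$ and $1+\rho^2$, respectively. Thus $K\succeq(\tau/8)R^{-1}$ and $\nu\ge\tau/8$. A $2\times2$ principal submatrix shows that $\lambda_{\min}(R)\le1-\rho\le\tau^2$. ■

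*Remark 1:* Every $K^{(M)}$ is positive definite, and $\|J_{ij}\|\le2/\tau_{ij}$. So (10) gives $\|K^{(M)}\|\le(N-1)/\min_{i\ne j}\tau_{ij}$. For equal powers and fixed $N$, the gain $\nu/\lambda_{\min}(R)$ of Max PU-LMS can therefore be unbounded only if two taps become coherent.

## IV. Inputs With a Dominant Component

Suppose that the input is dominated by a multiple of a vector $a$ with $|a_i|=1$. Examples are a plane wave on an array and a complex tone in a delay line. Multiplying $X_k$ and $V_k$ by $\operatorname{diag}(a)^H$ preserves the selection and the form of (1), so we take $a=\mathbf 1$.

The remaining part of the input has amplitude $\epsilon$. All limits are taken as $\epsilon\to0$ with the other parameters fixed. In both models below, $R=\mathbf 1\mathbf 1^T+\epsilon^2\Sigma$ with $\Sigma\succ0$, so $\kappa$ is of order $\epsilon^{-2}$.

The mechanism is as follows. The dominant component produces a tie among the taps, so the weak component decides which are updated. The size of the update, however, is set by the dominant component. The weak directions thus receive a drift of order $\epsilon$ instead of $\epsilon^2$.

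Call a rule *connected* if, for every nonconstant real vector $w$, the sum $\sum_{i\in S}w_i$ is nonconstant over the menu with positive probability. Max PU-LMS with $M<N$ and Neighbor PU-LMS are connected. LMS and SPU-LMS are not.

*Lemma 1:* Let the rule be connected, and let $Z\sim\mathcal{CN}(0,\Sigma)$ with $\Sigma\succ0$. Let $b(Z)=\mathbf 1_S$ for the member $S$ of the menu that maximizes $\sum_{i\in S}\operatorname{Re}z_i$. There is a real symmetric matrix $L$, positive definite on $\mathbf 1^\perp$ and with $L\mathbf 1=0$, such that

$$E[b(Z)Y^H]=L\,E[ZY^H] \tag{12}$$

whenever $(Y,Z)$ is jointly circular Gaussian and independent of the menu.

*Proof:* Let $U=\operatorname{Re}Z$, with covariance $C_U\succ0$, and put $L=\frac12E[bU^T]C_U^{-1}$. Differentiating as in Theorem 1 shows that $2L$ is the Hessian at zero of $w\mapsto E[\max_S\sum_{i\in S}(U_i+w_i)]$. Hence $L$ is symmetric. Since $\mathbf 1^Tb=M$ is constant, $\mathbf 1^TL=0$.

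Let $w\perp\mathbf 1$ be real and nonzero, and put $\eta=w^TC_U^{-1}U$. Then $U=U'+w\eta/E[\eta^2]$ with $U'$ independent of $\eta$, and $2w^TLw=E[\eta\,w^Tb]$. Given $U'$ and the menu, $w^Tb$ is the slope of a convex function along $w$. It is therefore nondecreasing in $\eta$, and it runs from $\min_S w^T\mathbf 1_S$ to $\max_S w^T\mathbf 1_S$. Its conditional covariance with $\eta$ is nonnegative, and it is positive when these two values differ. Connectedness gives $w^TLw>0$.

Finally, Gaussian regression on $U$ gives $E[bY^H]=2L\,E[UY^H]$, and circularity gives $2E[UY^H]=E[ZY^H]$. ■

### A. Analysis: Gaussian Amplitude, Independent Input Vectors

Let $\Lambda_0$ be the restriction of $\frac{\sqrt\pi}2L\Sigma$ to $\mathbf 1^\perp$. It is a product of two positive definite operators on that space, so its eigenvalues are positive.

*Theorem 5:* Let the rule be connected, and let $X\sim\mathcal{CN}(0,\mathbf 1\mathbf 1^T+\epsilon^2\Sigma)$. Then one eigenvalue of $KR$ tends to $M$. The others, divided by $\epsilon$, tend to the eigenvalues of $\Lambda_0$. Moreover, $\gamma\to M$ and $\Gamma\to2M$.

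*Proof:* Write $X=s\mathbf 1+\epsilon Z$, with $s\sim\mathcal{CN}(0,1)$ independent of $Z$. The vector $Z'=s^*Z/|s|$ has the law of $Z$ and is independent of $s$. We have

$$\sum_{i\in S}|x_i|^2=M|s|^2+2\epsilon|s|\sum_{i\in S}\operatorname{Re}z_i'+\epsilon^2\sum_{i\in S}|z_i|^2.$$

Hence $G\to s\,b(Z')$ almost surely and, by domination, in every moment. Lemma 1 gives

$$A:=KR=f\mathbf 1^T+\epsilon B,\qquad \mathbf 1^Tf\to M,\qquad B\to\tfrac{\sqrt\pi}2L\Sigma,$$

where $f=E[Gs^*]$ and $B=E[GZ^H]$. In particular, $\mathbf 1^TB\to0$. Relative to $\operatorname{span}(\mathbf 1)\oplus\mathbf 1^\perp$,

$$A=\begin{bmatrix}M+o(1)&o(\epsilon)\\O(1)&\epsilon\Lambda_0+o(\epsilon)\end{bmatrix}.$$

Dividing the last $N-1$ columns by $\epsilon$ shows that $A^{-1}=O(1/\epsilon)$ and that

$$\epsilon^{1-N}\det(A-\epsilon zI)\to M\det(\Lambda_0-zI)$$

locally uniformly in $z$. Hurwitz's theorem locates $N-1$ eigenvalues, and the trace locates the last.

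Next, multiply $\mathbf 1^TA=(\mathbf 1^Tf)\mathbf 1^T+o(\epsilon)$ on the right by $A^{-1}$. This gives $\mathbf 1^TA^{-1}\to\mathbf 1^T/M$, and so

$$K^{-1}=RA^{-1}\to\mathbf 1\mathbf 1^T/M.$$

Thus $Q\to M|s|^2$ in mean square, and $\gamma\to M$.

For $\zeta=v^HX/\sqrt{v^HRv}$, we have $E|\zeta|^4=2$. Hence, uniformly in $v$,

$$E[Q|\zeta|^2]=M\big(1+|E[s\zeta^*]|^2\big)+o(1).$$

The correlation has modulus at most one and tends to one for $v=\mathbf 1$. So $\Gamma\to2M$. ■

The square-root order in (3) is therefore attained. Combining Theorems 2 and 5 gives the following.

*Corollary 2:* Under the assumptions of both theorems, let $\mu=\beta/M$ with $0<\beta<1$. Then the contraction factor in (6) is

$$1-\frac{2\beta(1-\beta)}M\lambda_{\min}(\Lambda_0)\,\epsilon+o(\epsilon),$$

and $\limsup_{\epsilon\to0}\xi_\infty\le\beta\sigma^2/(2-2\beta)$.

*Remark 2:* For mean-square stable LMS, $\xi_\infty=\sigma^2\eta/(1-\eta)$ with $\eta=\sum_i\mu\lambda_i(R)/(2-\mu\lambda_i(R))$; see [8] and [7, (14), (16)]. At $\mu=\beta/N$, this tends to the same value $\beta\sigma^2/(2-2\beta)$. However, at every stable step size, the weakest mode of $E[V_k]$ in LMS is multiplied by at least $1-2/\kappa$ per iteration. At no greater limiting excess error, the time constant thus falls from at least order $\kappa$ to order $\sqrt\kappa$.

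### B. Analysis: Constant-Modulus Amplitude, Correlated Input Vectors

Now let

$$X_k=s_k(\mathbf 1+\epsilon Z_k),\qquad |s_k|=1, \tag{13}$$

where $\{Z_k\}$ is a stationary circular Gaussian process with covariance $\Sigma\succ0$ and a spectral density matrix $D(\omega)$.

This covers a delay line driven by $e^{\mathbf j\omega_0k}+\epsilon z_k$, where $z_k$ is stationary circular Gaussian noise with any nonzero spectral density. There $Z_k$ is the delay-line vector of $e^{-\mathbf j\omega_0k}z_k$. It also covers a phase-modulated plane wave in independent, temporally white circular Gaussian noise.

We study the noise-free recursion ($n_k=0$) with $\mu=\beta/M$ and $0<\beta<2$. The step size does not tend to zero. Define

$$Y_k=Z_k-\beta\sum_{l\ge1}(1-\beta)^{l-1}Z_{k-l},\qquad \Lambda=\mu L\,E[Z_kY_k^H]\Big|_{\mathbf 1^\perp}. \tag{14}$$

*Theorem 6:* For the input (13), every connected rule, and every $0<\beta<2$, the following hold.

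1. The smallest real part $\nu_\beta$ of an eigenvalue of $\Lambda$ is positive.
2. For $V_0\perp\mathbf 1$ and $t>0$, $\ \max_{k\le t/\epsilon}\|V_k-e^{-k\epsilon\Lambda}V_0\|\to0$ in probability.
3. $\limsup_{\epsilon\to0}\chi/\epsilon\le-\nu_\beta$.

*Proof:* See Appendix II.

Fix a nonzero $V_0\perp\mathbf 1$, and let $T$ be the first $k$ with $\|V_k\|\le\|V_0\|/2$. Theorem 6 gives $P(T\le C/\epsilon)\to1$ for some constant $C$. This order cannot be improved.

*Theorem 7:* For the input (13) and $\mu=\beta/M$, $0<\beta<2$, there is a $c>0$ with the following properties.

1. $P(T\le c/\epsilon)\to0$ for every way of selecting $M$ taps per iteration, even one that knows $W_{\rm opt}$ and the future inputs.
2. $P(T\le c/\epsilon^2)\to0$ for LMS, where $M=N$.

*Proof:* See Appendix II.

## V. Discussion and Examples

*Example 1 (two taps):* Let $N=2$, $M=1$, with unit powers and correlation $\rho\ge0$. By (11), the eigenvalues of $KR$ are

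$$\frac{1\pm\rho}2+\frac{\sqrt{1-\rho^2}}4.$$

The smaller one exceeds the LMS value $1-\rho$ exactly when $\rho>3/5$, so the effect does not require extreme conditioning. At $\rho=0.99$, it is $0.040$ against $0.010$, and the spread is $25.6$ against $199$.

*Example 2 (white background):* For Max PU-LMS with $\Sigma=I$, permutation symmetry and the trace of (12) give

$$L=\frac{m}{\sqrt2\,(N-1)}\Big(I-\frac1N\mathbf 1\mathbf 1^T\Big),$$

where $m$ is the expected sum of the $M$ largest of $N$ independent real standard Gaussian variables. For a two-tap delay line with a tone in white noise and $M=1$, (14) becomes $\Lambda=\beta(1+\beta/2)/\sqrt{2\pi}$.

*Example 3 (unequal powers):* Selection can also hurt. For $R=\operatorname{diag}(1,\delta)$ and $M=1$, the matrix $KR$ is diagonal. Its second entry is

$$E\big[|x_2|^2;\ |x_2|>|x_1|\big]=\delta-\frac{\delta}{(1+\delta)^2}\le2\delta^2,$$

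against $\delta$ for LMS.

*Example 4 (coefficient noise):* The speed-up has a cost in coefficient variance. Take Example 1 under the assumptions of Theorem 2, and let $u=[1,-1]^T/\sqrt2$. Then $u^HKR=\nu u^H$ and $E|u^HG|^2\ge1/2$. Conditional Jensen's inequality gives

$$E|u^HV_{k+1}|^2\ge(1-\mu\nu)^2E|u^HV_k|^2+\mu^2\sigma^2/2.$$

The steady-state variance along $u$ is therefore at least $\mu\sigma^2/(4\nu)$, which is of order $\sqrt\kappa$. The output hardly sees this direction. The cost matters when the coefficients themselves are the object of estimation.

## VI. Conclusion and Future Work

For nonsingular circular Gaussian inputs, max-type selection acts on the mean update as a positive definite preconditioner, which guarantees stability at small enough step sizes. In the two dominant component models, it reduces the time constant to order $\sqrt\kappa$. In the constant-modulus model, no selection rule achieves a better order.

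Several questions remain open. The bound (5) is conservative, and it is not known whether $\Gamma$ is always at most an absolute constant times $\operatorname{tr}R$. The dependence of the speed-up of Max PU-LMS on $N$ has not been determined. Normalized versions of the algorithms have not been treated.

## Appendix I: Averaging Lemmas and Proof of Theorem 3

The two lemmas are standard in substance; compare [10].

*Lemma 2:* Let $\{B_k\}$ be stationary ergodic integrable matrices with mean $\bar B$. Fix $t>0$ and $V_0$, and put $n=\lfloor t/\epsilon\rfloor$. Suppose that $V_{k+1}=(I-\epsilon B_k)V_k+r_k$, where $\sum_{k<n}\|r_k\|\to0$ in probability. Then $\max_{k\le n}\|V_k-e^{-k\epsilon\bar B}V_0\|\to0$ in probability.

*Proof:* Put $U_k=e^{-k\epsilon\bar B}V_0$. For $m\le n$,

$$V_m-U_m=-\epsilon\sum_{k<m}B_k(V_k-U_k)+\delta_m,$$

$$\delta_m=-\epsilon\sum_{k<m}(B_k-\bar B)U_k+\sum_{k<m}r_k+O(\epsilon).$$

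The sequence $U_0,\dots,U_n$ is bounded and has bounded variation, uniformly in $\epsilon$. Summation by parts bounds the first term of $\delta_m$ by $C\epsilon\max_{l\le n}\|\sum_{k<l}(B_k-\bar B)\|$, which tends to zero by the ergodic theorem. Gronwall's inequality gives

$$\max_m\|V_m-U_m\|\le\max_m\|\delta_m\|\,\exp\Big(\epsilon\sum_{k<n}\|B_k\|\Big),$$

and the exponent tends to $tE\|B_0\|$. ■

*Lemma 3:* Consider products satisfying (8), indexed by $\epsilon$, together with a matrix $\Lambda$ and a constant $C$. Suppose that for each $t>0$ there are integers $n$ with $\epsilon n\to t$ such that $\log^+\|\Phi_n\|$ has bounded second moment and $P(\|\Phi_n\|\le C\|e^{-t\Lambda}\|)\to1$. Then $\limsup\chi/\epsilon\le-\min_i\operatorname{Re}\lambda_i(\Lambda)$.

*Proof:* By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to $E\log^+\|\Phi_n\|$. Thus (8) gives $\limsup\chi/\epsilon\le t^{-1}\log(C\|e^{-t\Lambda}\|)$. Let $t\to\infty$. ■

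*Proof of Theorem 3:* The input and the independent i.i.d. menus are jointly ergodic. Apply Lemma 2 to a basis, with $\epsilon=\mu$, $B_k=G_kX_k^H$, and $r_k=0$. It gives $\Phi_{\lfloor t/\mu\rfloor}\to e^{-tKR}$ in probability. Also $\log^+\|\Phi_n\|\le\mu\sum_{k<n}\|X_k\|^2$, which has bounded second moment. Lemma 3 applies with $C=2$. ■

## Appendix II: Proofs of Theorems 6 and 7

The phase $s_k$ cancels in $G_kX_k^H$, so take $s_k=1$. Put

$$y_k=\mathbf 1^TV_k,\qquad q_k=X_k^HV_k=y_k+\epsilon Z_k^HV_k,\qquad \beta_k=\mu\mathbf 1^TG_k.$$

For any selection of $M$ taps, $|\beta_k-\beta|\le C\epsilon\|Z_k\|$, and

$$V_{k+1}=V_k-\mu q_kG_k,\qquad y_{k+1}=(1-\beta_k)y_k-\epsilon\beta_kZ_k^HV_k. \tag{15}$$

Let $\ell=\log(1/\epsilon)$. Let $\Omega$ be the event that $\|Z_k\|\le\ell$ for $0\le k\le\epsilon^{-3}$. Gaussian tail bounds give $P(\Omega)\to1$. On $\Omega$, for small $\epsilon$ and $k$ in this range, $\|G_k\|\le C$ and $|1-\beta_k|\le\vartheta$ for a fixed $\vartheta<1$.

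If $y_0=0$, then $|y_k|\le2\epsilon\sum_{l<k}\vartheta^{k-1-l}\|Z_l\|\|V_l\|$. Young's convolution inequality gives, for $m\le\epsilon^{-3}$,

$$\sum_{k<m}|q_k|^p\le C\epsilon^p\sum_{k<m}\|Z_k\|^p\|V_k\|^p,\qquad p=1,2. \tag{16}$$

The case $p=1$, together with (15) and Gronwall's inequality, yields

$$\|V_m-V_0\|\le\Big[\exp\Big(C\epsilon\sum_{k<m}\|Z_k\|\Big)-1\Big]\|V_0\|. \tag{17}$$

The constants do not depend on the selection. A stationary Gaussian process with a spectral density is ergodic, so the ergodic theorem applies to $\{Z_k\}$.

*Proof of Theorem 7:* We have $\epsilon\sum_{k<c/\epsilon}\|Z_k\|\to cE\|Z_0\|$. Choose $c$ so that $\exp(CcE\|Z_0\|)<3/2$. Then (17) proves the first claim.

For LMS,

$$\|V_{k+1}\|^2=\|V_k\|^2-\mu(2-\mu\|X_k\|^2)|q_k|^2.$$

On $\Omega$, $\mu\|X_k\|^2=\beta+O(\epsilon\ell)<2$, so $\|V_k\|\le\|V_0\|$. By (16) with $p=2$,

$$\|V_m\|^2\ge\Big(1-C\epsilon^2\sum_{k<m}\|Z_k\|^2\Big)\|V_0\|^2.$$

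The ergodic theorem proves the second claim for $c$ small enough. ■

*Proof of Theorem 6, part 1:* The filter in (14) has frequency response

$$h(\omega)=\frac{1-e^{-\mathbf j\omega}}{1-(1-\beta)e^{-\mathbf j\omega}},\qquad \operatorname{Re}h(\omega)=\frac{(2-\beta)(1-\cos\omega)}{|1-(1-\beta)e^{-\mathbf j\omega}|^2}.$$

The Hermitian part of $E[Z_kY_k^H]$ is $\frac1{2\pi}\int\operatorname{Re}h(\omega)D(\omega)\,d\omega$. It is positive definite, because $\operatorname{Re}h>0$ almost everywhere and $\Sigma\succ0$. On $\mathbf 1^\perp$, the operator $\Lambda$ is similar to $\mu L^{1/2}E[Z_kY_k^H]L^{1/2}$, whose Hermitian part is also positive definite. Hence $\nu_\beta>0$.

*Part 2:* Let $n=\lfloor t/\epsilon\rfloor$. Work on the intersection of $\Omega$ with the event $\epsilon\sum_{k<n}\|Z_k\|\le tE\|Z_0\|+1$. Its probability tends to one.

By (17), $V_k$ is bounded for $k\le n$. Consequently $y_k$, $q_k$, and $V_{k+1}-V_k$ are $O(\epsilon\ell)$, and (15) becomes

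$$y_{k+1}=(1-\beta)y_k-\epsilon\beta Z_k^HV_k+O(\epsilon^2\ell^2).$$

Solve this recursion and use $V_{k-l}=V_k+O(l\epsilon\ell)$. The result is $q_k=\epsilon\tilde Y_k^HV_k+O(\epsilon^2\ell^2)$, where $\tilde Y_k$ is $Y_k$ with its sum truncated at $l=k$. Since $G_k=\mathbf 1_{S_k}+O(\epsilon\ell)$,

$$V_{k+1}=(I-\epsilon\mu\mathbf 1_{S_k}\tilde Y_k^H)V_k+O(\epsilon^2\ell^2). \tag{18}$$

Put $B_k=\mu\,b(Z_k)Y_k^H$, using the menu at time $k$. This sequence is stationary and ergodic and does not depend on $\epsilon$. By (12), its mean restricts to $\Lambda$ on $\mathbf 1^\perp$.

The set $S_k$ maximizes $\sum_{i\in S}(2\operatorname{Re}z_{i,k}+\epsilon|z_{i,k}|^2)$. The probability $\delta=P(\mathbf 1_{S_k}\ne b(Z_k))$ is therefore independent of $k$ and tends to zero. It follows that

$$E\|\mu\mathbf 1_{S_k}\tilde Y_k^H-B_k\|\le C(\sqrt\delta+\vartheta^k).$$

By (18), the remainders $r_k=V_{k+1}-(I-\epsilon B_k)V_k$ satisfy $\sum_{k<n}\|r_k\|\to0$ in probability. Lemma 2 proves the claim.

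*Part 3:* Consider the norm $\|v\|+c_0|\mathbf 1^Tv|$ with $c_0=\mu\sqrt M/(1-|1-\beta|)$. Every matrix $I-\mu\mathbf 1_S\mathbf 1^T$ is nonexpansive in this norm. The actual factor differs from such a matrix by $O(\epsilon\|Z_k\|+\epsilon^2\|Z_k\|^2)$. Hence, on every sample path,

$$\log^+\|\Phi_m\|\le C_0+C\sum_{k<m}\big(\epsilon\|Z_k\|+\epsilon^2\|Z_k\|^2\big). \tag{19}$$

This supplies the second-moment bound in Lemma 3.

Take $m=\lceil\epsilon^{-1/2}\rceil$. By (19), with probability tending to one, $\|\Phi_k\|\le C_1:=2e^{C_0}$ for all $k\le m$. On this event intersected with $\Omega$, (15) gives

$$|\mathbf 1^T\Phi_mv|\le\sqrt N\vartheta^m+O(\epsilon\ell)\to0$$

uniformly over unit vectors $v$. So $\Phi_mv$ is within $o(1)$ of a vector in $\mathbf 1^\perp$ of norm at most $C_1$.

The product of the next $n=\lfloor t/\epsilon\rfloor$ factors has the law of $\Phi_n$. It is bounded in probability by (19). By part 2, applied to a basis, its restriction to $\mathbf 1^\perp$ tends in probability to $e^{-t\Lambda}$. Therefore

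$$P\big(\|\Phi_{m+n}\|\le2C_1\|e^{-t\Lambda}\|\big)\to1.$$

Since $\epsilon(m+n)\to t$ and $C_1$ does not depend on $t$, Lemma 3 completes the proof. ■

## References

[1] T. Aboulnasr and K. Mayyas, "Complexity reduction of the NLMS algorithm via selective coefficient update," *IEEE Trans. Signal Process.*, vol. 47, no. 5, pp. 1421–1424, 1999.

[2] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan, "On biased compression for distributed learning," *J. Mach. Learn. Res.*, vol. 24, 2023.

[3] K. Doğançay, *Partial-Update Adaptive Signal Processing: Design, Analysis and Implementation*. Academic Press, 2008.

[4] K. Doğançay and O. Tanrıkulu, "Adaptive filtering algorithms with selective partial updates," *IEEE Trans. Circuits Syst. II*, vol. 48, pp. 762–769, 2001.

[5] S. C. Douglas, "Analysis and implementation of the max-NLMS adaptive filter," in *Proc. 29th Asilomar Conf. Signals, Syst., Comput.*, 1995, pp. 659–663.

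[6] H. Furstenberg and H. Kesten, "Products of random matrices," *Ann. Math. Statist.*, vol. 31, pp. 457–469, 1960.

[7] M. Godavarti and A. O. Hero, III, "Partial update LMS algorithms," *IEEE Trans. Signal Process.*, vol. 53, no. 7, 2005.

[8] L. L. Horowitz and K. D. Senne, "Performance advantage of complex LMS for controlling narrow-band adaptive arrays," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 29, no. 3, pp. 722–736, 1981.

[9] A. W. H. Khong and P. A. Naylor, "Stereophonic acoustic echo cancellation employing selective-tap adaptive algorithms," *IEEE Trans. Audio, Speech, Lang. Process.*, vol. 14, no. 3, 2006.

[10] V. Solo and X. Kong, *Adaptive Signal Processing Algorithms: Stability and Performance*. Prentice-Hall, 1995.

[11] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, pp. 1135–1151, 1981.

[12] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," in *Proc. NeurIPS*, 2018, arXiv:1809.07599.

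[13] S. Werner, M. L. R. de Campos, and P. S. R. Diniz, "Partial-update NLMS algorithms with data-selective updating," *IEEE Trans. Signal Process.*, vol. 52, no. 4, 2004.

[14] K. L. Xiao, N. Marshall, A. Agarwala, and E. Paquette, "Exact risk curves of signSGD in high-dimensions: Quantifying preconditioning and noise-compression effects," in *Proc. ICML*, 2025, arXiv:2411.12135.
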